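\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\square$\par}

\begin{document}
\title{Convexity of the least trimmed squares objective:\\ a threshold at dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The population objective function of least trimmed squares (LTS) regression has been asserted to be convex. With an intercept and at least one covariate, it never is. This article asks whether convexity returns once the intercept is minimized out, assuming neither symmetry nor a regression model.

The answer depends on the dimension. For data uniform on any convex body in $\R^p$ with $p\le3$, and for data with a concave density in the plane, the intercept-adjusted objective is convex at every trimming level. The population fit is then unique apart from one degenerate case, and all local minimizers of the sample objective converge to it. For every $p\ge4$ and every trimming level there is a polytope with a disconnected set of fits, on which the LTS estimator has no limit. Among $s$-concave distributions the threshold is exactly $s=1/3$. The positive result rests on a sharp inequality for slabs of three-dimensional convex bodies. As the retained fraction tends to zero, it yields Meyer's theorem that cross-section bodies in $\R^3$ are convex.

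\medskip\noindent\textbf{AMS Classification:} Primary 62J05, 52A40; Secondary 62G35, 52A15.

\medskip\noindent\textbf{Key words and phrases:} trimmed squares, intercept adjustment, convexity, uniqueness, strong consistency, localization, cross-section body.

\medskip\noindent\textbf{Running title:} Convexity of the LTS objective.
\end{abstract}

\section{Introduction}

Let $(x_i^\top,y_i)^\top$, $1\le i\le n$, be independent copies of a random vector $(x^\top,y)^\top\in\R^p$, $p\ge2$, with distribution $F$. Put $w=(1,x^\top)^\top$. A coefficient vector $\beta=(a,b^\top)^\top$, with intercept $a$ and slope $b$, leaves the residual $r=y-w^\top\beta$. For a retained fraction $\alpha\in(0,1)$, the \emph{least trimmed squares} (LTS) estimator of Rousseeuw (1984) minimizes
\[
O^n(\beta)=\frac1n\sum_{i=1}^h r^2_{i:n},\qquad h=\lfloor\alpha n\rfloor+1,
\]
where $r^2_{1:n}\le\dots\le r^2_{n:n}$ are the squared residuals in increasing order.

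Large sample theory for the LTS (Butler (1982), \v{C}\'{\i}\v{z}ek (2004), V\'{\i}\v{s}ek (2006)) needs the population version $O$ of $O^n$ to have a single minimizer. In regression this is usually obtained from a correctly specified model with symmetric unimodal errors. Symmetry also underlies the uniqueness results of Tatsuoka and Tyler (2000) for related multivariate functionals. Zuo (2022) (Z22) takes another route: Lemma 2.2 there asserts that $O$ is strictly convex under mild conditions. That computation omits the movement of the trimming boundary, and we shall see that $O$ is in fact never convex.

The obstruction, however, comes from very large intercepts, and the intercept can be optimized exactly for each slope. This \emph{intercept adjustment} is part of the algorithm of Rousseeuw and Van Driessen (2006). So it is natural to ask:
\begin{quote}
\emph{If the data are spread evenly over a convex region, is $V(b)=\min_aO(a,b)$ a convex function of the slope? Is the LTS fit unique?}
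\end{quote}

The closest earlier results belong to convex geometry. For centrally symmetric regions, convexity of $V$ in every dimension follows from the theorem of Meyer and Reisner (1991) on floating bodies (see Remarks 3.1). Without symmetry, the only results we know concern the limit $\alpha\to0$, in which $V$ is governed by the largest hyperplane section in each direction. These sections define Martini's cross-section body. Meyer (1999) proved that this body is convex in $\R^3$, and Brehm (1999) showed that it need not be convex in higher dimensions. Neither result covers the range $\alpha\ge1/2$ used in statistics.

This article settles the question for all $\alpha$ and $p$. Its contributions are
\begin{itemize}
\item[(a)] a sharp inequality between second moments of a three-dimensional convex slab and those of its two bases;
\item[(b)] convexity of $V$ for all convex bodies when $p\le3$, with absence of spurious stationary points and a criterion for uniqueness;
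\item[(c)] counterexamples for every $\alpha$ as soon as the dimension exceeds three, even by a fraction in the sense of Borell (1975); and
\item[(d)] strong consistency of all sample local minimizers below the threshold, and non-convergence of the LTS estimator above it.
\end{itemize}

Section 2 gives definitions and the correct Hessian of $O$. Section 3 states the main results, and Section 4 draws their large sample consequences. Section 5 contains concluding remarks. The proofs are in the Appendix.

\section{Definition and properties of the objective function}

\subsection{Definition}

Throughout, $F$ has a density and finite second moments. Let $q(\beta,\alpha)$ be the $\alpha$th quantile of $r^2$, and write $\delta=\sqrt{q(\beta,\alpha)}$. Define
\[
O(\beta)=E\big[r^2\one(|r|\le\delta)\big],\qquad V(b)=\min_{a\in\R}O(a,b).
\]
An \emph{LTS fit} of $F$ is a global minimizer of $O$.

A \emph{convex body} is a compact convex set with nonempty interior, and $|K|$ denotes its volume. For real $d\ge p$, let $\cP(p,d)$ be the class of distributions with density proportional to $g^{d-p}$ on a convex body in $\R^p$, where $g$ is concave and positive in the interior. These are the absolutely continuous $1/d$-concave distributions of Borell (1975). They are all log-concave, and $\cP(p,p)$ consists of the uniform distributions on convex bodies. The class $\cP(2,3)$ consists of the planar densities that are concave on their support.

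\subsection{Properties in the population case}

\head{Lemma 2.1} (i) One has
\begin{equation}\label{var}
O(\beta)=\min_{P(A)=\alpha}E[r^2\one_A]=\max_{t\ge0}\big\{\alpha t^2-E(t^2-r^2)_+\big\},
\end{equation}
and the maximum is attained at $t=\delta$.

(ii) The function $O$ is not convex on $\R^p$.

\head{Proof:} For (ii), let the intercept tend to infinity; see the Appendix.\pend

\medskip
Now let $F$ be uniform on a convex body $K$. Call $\beta$ \emph{regular} if neither hyperplane $\{r=\pm\delta\}$ contains a facet of $K$, that is, a face of dimension $p-1$. Parametrize these hyperplanes by $x$, and put $\int_\pm u=|K|^{-1}\int_{K\cap\{r=\pm\delta\}}u\,dx$.

\head{Lemma 2.2} The function $O$ is differentiable, with $\nabla O=-2E[rw\one(|r|\le\delta)]$. At a regular $\beta$ the gradient is differentiable, and for $\eta\in\R^p$ and $\ell=w^\top\eta$,
\begin{equation}\label{hess}
\tfrac12\,\eta^\top\nabla^2O\,\eta=E\big[\ell^2\one(|r|\le\delta)\big]-\delta\min_{c\in\R}\Big\{\int_+(\ell-cr)^2+\int_-(\ell-cr)^2\Big\}.
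\end{equation}
If $K$ is strictly convex, then $O$ is of class $C^2$.

\head{Proof:} See the Appendix.\pend

\head{Remarks 2.1}

\textbf{(a)} The Hessian given in Z22 contains only the first term of (\ref{hess}). The second term is classical for errors independent of $x$ with a symmetric density $\phi$, where it produces the factor $\alpha-2\delta\phi(\delta)$ in the asymptotic variance (V\'{\i}\v{s}ek (2006)).

\textbf{(b)} At an optimal intercept, $E[r\one(|r|\le\delta)]=0$. Thus the retained part of $K$ has its centroid midway between the two trimming hyperplanes.

\section{Convexity and uniqueness}

\subsection{Up to dimension three}

The following inequality determines the sign of (\ref{hess}) at optimal intercepts. Here $r$ denotes the first coordinate of $\R^3$.

\head{Theorem 3.1} Let $K\subset\{|r|\le1\}$ be a convex body in $\R^3$ with $\int_Kr=0$, and let $K_\pm=K\cap\{r=\pm1\}$ be its bases, which may be empty. Then every affine function $\ell$ satisfies
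\begin{equation}\label{slab}
\int_K\ell^2\ \ge\ \min_{c\in\R}\int_{K_+\cup K_-}(\ell-cr)^2,
\end{equation}
where the integrals are with respect to volume and area. The inequality is strict if $\ell\not\equiv0$ and the area of $K\cap\{r=t\}$ is not constant for $-1<t<1$.

\head{Proof:} Localization reduces $K$ to a planar domain with an affine weight. If that domain reaches both lines $r=\pm1$, its sides are straightened into those of a trapezoid. Otherwise a differential inequality applies. Details are in the Appendix.\pend

\medskip
Equality holds for a right prism with bases in $\{r=\pm1\}$ and any $\ell$ that does not involve $r$.

\head{Theorem 3.2} Let $\alpha\in(0,1)$ and $F\in\cP(p,d)$ with $2\le p\le d\le3$. Then
\begin{itemize}
\item[(i)] $V$ is convex on $\R^{p-1}$;
\item[(ii)] every stationary point of $O$ is an LTS fit;
\item[(iii)] the LTS fit is unique, unless the residual of some fit has a constant density on $(-\delta,\delta)$.
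\end{itemize}

\head{Proof:} Combine Lemma 2.2 with Theorem 3.1; see the Appendix.\pend

\head{Corollary 3.1} Let $Z$ be uniform on a convex body in $\R^3$. For every $\alpha\in(0,1)$, the LTS scale
\[
N_\alpha(u)=\Big(\min_{a}\min_{P(A)=\alpha}E\big[(u^\top Z-a)^2\one_A\big]\Big)^{1/2}
\]
is a norm on $\R^3$.

\head{Proof:} Any plane missing the origin has the form $\{(-b^\top,1)^\top:b\in\R^2\}$ in suitable linear coordinates. By Theorem 3.2, $N_\alpha^2$ is convex on each such plane, and hence on $\R^3$ by continuity. So $N_\alpha$ has convex sublevel sets. It is also even, homogeneous, and positive away from the origin.\pend

\head{Remarks 3.1}

\textbf{(a)} If $\phi_u$ is the density of $u^\top Z$, then $\alpha^{-3}N_\alpha(u)^2\to1/(12\|\phi_u\|_\infty^2)$ as $\alpha\to0$. Thus $1/\|\phi_u\|_\infty$ is a norm, which is the theorem of Meyer (1999).

\textbf{(b)} For a uniform distribution, the exception in (iii) means that the retained part of the body is a prism, by the equality case of the Brunn--Minkowski inequality. So the fit is unique for triangles, tetrahedra, and strictly convex bodies in $\R^2$ or $\R^3$. Some exception is needed: for the cube $[-1,1]^p$, every $\beta$ with $\|\beta\|_1\le1-\alpha$ is a fit.

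\textbf{(c)} If $F$ is log-concave and symmetric about the origin, then zero is an optimal intercept for every slope. Each quantile of $|y-x^\top b|$ is then convex in $b$ (Meyer and Reisner (1991); see also Bobkov (2010)). Integrating the squared quantiles shows that $V$ is convex for every $p$. The dimension therefore matters only for asymmetric distributions.

\subsection{Beyond dimension three}

\head{Theorem 3.3} Let $\alpha\in(0,1)$, $d\ge p\ge2$ and $d>3$. There is an $F\in\cP(p,d)$, supported on a polytope and invariant under $x_1\mapsto-x_1$, for which no LTS fit has $b_1=0$. Consequently $V$ is not convex, and the set of LTS fits is disconnected.

\head{Proof:} Perturb a cube so that, as $y$ increases, it widens in the direction $x_1$ and narrows in the others; see the Appendix.\pend

\head{Remarks 3.2}

\textbf{(a)} For each fixed $\alpha$, Theorems 3.2 and 3.3 show that \emph{$V$ is convex throughout $\cP(p,d)$ if and only if $d\le3$.} Taking $d=p$ answers the question of the Introduction.

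\textbf{(b)} Taking $p=2$ shows that log-concavity does not ensure convexity of $V$, even in simple regression.

\section{Asymptotic properties}

The function $O^n$ is a minimum of finitely many quadratics and may have many local minima. Below the threshold, all of them are consistent.

\head{Theorem 4.1} (i) In the setting of Theorem 3.2, the largest distance from a local minimizer of $O^n$ to the set of LTS fits of $F$ tends to zero almost surely.

(ii) For the distribution in Theorem 3.3, let $\widehat b^{\,n}_1$ be the first slope coefficient of the LTS estimator, with any ties broken uniformly at random. Then $\liminf_n|\widehat b_1^{\,n}|>0$ almost surely, and $P(\widehat b_1^{\,n}>0)\to1/2$.

\head{Proof:} Limit points of sample local minimizers are stationary for $O$; see the Appendix.\pend

\section{Concluding remarks}

The convexity asserted in Z22 has a correct counterpart that needs no model and no symmetry. It requires adjusting the intercept, and on Borell's scale it holds exactly up to dimension three. Beyond that, an LTS fit can give a nonzero slope to a covariate whose sign is independent of all the other data.

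The positive results concern uncontaminated distributions with bounded support. We have not treated other trimmed criteria, such as the least median of squares. It would also be useful to find conditions weaker than central symmetry that restore convexity when $p\ge4$.

\section*{Appendix: Proofs}

We use the Brunn--Minkowski inequality, Blaschke's selection theorem and approximation by strictly convex bodies as in Schneider (2014).

\head{Proof of Lemma 2.1}

(i) The first equality is immediate. The expression in braces is concave in $t^2$, with derivative $\alpha-P(r^2\le t^2)$, and it equals $O(\beta)$ at $t=\delta$.

(ii) Put $L(b)=\min_{P(A)=\alpha}E[(x^\top b-y)\one_A]$, a concave function. By (\ref{var}),
\[
\frac{O(a,b)-\alpha a^2}{2a}\to L(b)\qquad(a\to+\infty).
\]
If $O$ were convex, $L$ would be convex, hence affine. But for $b\ne0$ the variable $x^\top b$ is not constant, so as $t\to\infty$,
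\[
L(tb)+L(-tb)\le t\Big(\min_AE[x^\top b\,\one_A]-\max_AE[x^\top b\,\one_A]\Big)+2E|y|\to-\infty .
\]
This is impossible for an affine function.\pend

\head{Proof of Lemma 2.2}

The residual has a log-concave density, so $\delta$ is the unique maximizer in (\ref{var}) and is continuous in $\beta$. The function $E(t^2-r^2)_+$ is $C^1$ in $(\beta,t)$. The envelope theorem gives the gradient.

For a polynomial $u$, write
\[
E[u\one(r\le t)]=|K|^{-1}\int\!\!\int_{y\le w^\top\beta+t}u\one_K\,dy\,dx .
\]
If the hyperplane $\{r=t\}$ contains no facet, then $\one_K$ is continuous at almost every point of it. By dominated convergence, the expression is then differentiable in $(\beta,t)$. Its derivative in the direction $(\eta,t')$ is the section integral of $u(\ell+t')$, and is continuous if $K$ has no facets.

Since $0<\alpha<1$, at least one trimming hyperplane meets the interior of $K$. Differentiating $P(|r|\le\delta)=\alpha$ at a regular $\beta$ therefore shows that $\delta$ is differentiable there. Its derivative $\delta'$ along $\eta$ satisfies
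\begin{equation}\label{normal}
\int_+(\ell+\delta')=\int_-(\ell-\delta').
\end{equation}
The derivative of $-E[r\ell\one(|r|\le\delta)]$ along $\eta$ is
\[
E[\ell^2\one(|r|\le\delta)]-\delta\int_+\ell(\ell+\delta')-\delta\int_-\ell(\ell-\delta').
\]
By (\ref{normal}), the two section integrals add up to $\int_+(\ell+\delta')^2+\int_-(\ell-\delta')^2$. Also, (\ref{normal}) is the normal equation saying that $c=-\delta'/\delta$ attains the minimum in (\ref{hess}).\pend

\head{Proof of Theorem 3.1}

We begin with a one-dimensional fact. If $m$ is log-concave on $[-1,1]$ and $m_\pm=m(\pm1)$ are not both zero, then
\begin{equation}\label{oned}
\min_c\{m_+(1-c)^2+m_-(1+c)^2\}=\frac{4m_+m_-}{m_++m_-}\le2\sqrt{m_+m_-}\le\int_{-1}^1m .
\end{equation}
Indeed, $m(r)+m(-r)\ge2\sqrt{m(r)m(-r)}\ge2\sqrt{m_+m_-}$. If $\int m>0$, equality throughout forces $m$ to be constant on $(-1,1)$.

Next come two planar lemmas. In them, $\Omega\subset[-1,1]\times\R$ is a convex body with coordinates $(r,s)$, and $f$ is an \emph{affine} function that is positive in its interior. Put
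\[
\Omega_\pm=\Omega\cap\{r=\pm1\},\qquad\Omega_b=\Omega_+\cup\Omega_-,\qquad m(r)=\int_{\{s:(r,s)\in\Omega\}}f\,ds .
\]
The \emph{moment} of a planar set is the integral of $rf$ over it. Call $\Omega$ \emph{balanced} if its moment is zero. Given a measure, here $f\,dr\,ds$ on $\Omega$, call a function $\ell$ \emph{flat} if, after normalization, $r$ is uniform on $[-1,1]$ and independent of $\ell$.

\head{Lemma A.1} Let $\Omega$ be balanced and equal to the convex hull of $\Omega_b$. Choose $c$ so that $\ell=s-cr$ satisfies $\int_\Omega r\ell f=0$. Then
\[
\int_\Omega\ell^2f\ge\int_{\Omega_b}\ell^2f\qquad\text{and}\qquad\int_\Omega r^2f\ge\tfrac23\,m(1).
\]
Equality in the first inequality implies that $\ell$ is flat.

\head{Proof:} Let $\sigma(r)$ be the half-length of the section at $r$, and $\tau(r)$ the value of $f$ at its midpoint. Both are affine, and $m=2\sigma\tau$ has no linear term because $\Omega$ is balanced. After rescaling $s$ and $f$,
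\[
\sigma=1+\varepsilon r,\qquad\tau=1-\varepsilon r,\qquad|\varepsilon|\le1 .
\]
The second inequality now reads $\frac23-\frac25\varepsilon^2\ge\frac23(1-\varepsilon^2)$, which is true.

Parametrize each section linearly by $\xi\in[-1,1]$. Then $f=\tau+\kappa\sigma\xi$ and $\ell=A+Br+\sigma\xi$ for some constants $\kappa,A,B$. Nonnegativity of $f$ on the bases gives $|\kappa|\le1-|\varepsilon|$, so $|\kappa\varepsilon|\le1/4$. Integrating over a section,
\begin{align*}
\tfrac12\int\ell f\,ds&=(A+Br)\sigma\tau+\tfrac13\kappa\sigma^3,\\
J(r):=\tfrac12\int\ell^2f\,ds&=(A+Br)^2\sigma\tau+\tfrac23\kappa(A+Br)\sigma^3+\tfrac13\sigma^3\tau .
\end{align*}
The condition $\int r\ell f=0$ becomes $B(5-3\varepsilon^2)+\kappa\varepsilon(5+\varepsilon^2)=0$. Hence
\[
B\kappa\varepsilon\le0,\qquad|B+\kappa\varepsilon|=\frac{4|\kappa\varepsilon^3|}{5-3\varepsilon^2}\le\frac{\varepsilon^2}2 .
\]
The coefficients of $r^2$ and $r^4$ in the quartic $J$ therefore satisfy
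\begin{align*}
J_2&=(B+\kappa\varepsilon)^2-\varepsilon^2(A-\kappa)^2\le\tfrac14\varepsilon^4,\\
J_4&=-B^2\varepsilon^2+\tfrac23B\kappa\varepsilon^3-\tfrac13\varepsilon^4\le-\tfrac13\varepsilon^4 .
\end{align*}
It follows that
\[
\int_{-1}^1J-J(1)-J(-1)=-\tfrac43J_2-\tfrac85J_4\ge\tfrac15\varepsilon^4 .
\]
If the left side vanishes, then $\varepsilon=0$ and $B=0$, so $\ell$ is flat.\pend

\head{Lemma A.2} Every balanced $\Omega$ satisfies
\begin{equation}\label{planar}
\int_\Omega s^2f\ge\min_c\int_{\Omega_b}(s-cr)^2f,
\end{equation}
and equality implies that $s$ is flat.

\head{Proof:} By reflection, assume $m(-1)\ge m(1)$. Assume also $m(-1)>0$, since otherwise (\ref{planar}) is trivially strict.

\medskip\noindent\emph{Step 1: a minimal domain.}
Consider the compact convex subsets of $\Omega$ that contain $\Omega_b$, meet $\{r\ge0\}$, and have nonnegative moment. Choose one of least area. It has nonempty interior, and we claim that it is balanced. If it is the convex hull of $\Omega_b$, its section mass is quadratic in $r$, so its moment is $(m(1)-m(-1))/3\le0$. Otherwise it has an extreme point outside $\Omega_b$, and a positive moment would allow a small cap to be removed there.

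Passing to this subset leaves the right side of (\ref{planar}) unchanged. It strictly lowers the left side if the subset is proper. So assume that $\Omega$ itself is minimal.

Let $r_1=\max_\Omega r$. We describe the upper side $s=\varphi(r)$, $-1\le r\le r_1$. Everything said about it applies to the lower side after reflecting $s$. Call the side \emph{curved} if $\varphi$ is not affine, and suppose that this is so.

Consider the rays from the point $(-1,s_0)$, where $s_0=\varphi(-1)$. Let $\lambda_0$ be the slope of the ray through $(r_1,\varphi(r_1))$, and let $\lambda_1=\varphi'(-1+)>\lambda_0$. A ray of slope $\lambda\in(\lambda_0,\lambda_1)$ leaves $\Omega$ at an abscissa $R=R(\lambda)$, which is continuous and strictly decreasing in $\lambda$. Write $f_\lambda(r)$ for the restriction of $f$ to this ray. The area element is $(1+r)\,dr\,d\lambda$, so the ray contributes the moment
\begin{align}
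g(\lambda)=\int_{-1}^Rr(1+r)f_\lambda\,dr
&=\frac{(1+R)^2}{12}\big[(3R-1)f_\lambda(R)-(1-R)f_\lambda(-1)\big]\label{g1}\\
&=\frac{(1+R)^2}{12}\big[(1+R)f_\lambda(1)-3(1-R)f_\lambda(R)\big].\label{g2}
\end{align}
These two identities hold for any affine function in place of $f_\lambda$ and any $R$.

By minimality, the cap above each such ray has positive moment. So $g>0$ along a sequence $\lambda\uparrow\lambda_1$, and (\ref{g1}) gives $R>1/3$ along that sequence. Hence $\lambda_1<\infty$, and the side begins with a straight edge over $[-1,v]$, where $v=\lim_{\lambda\uparrow\lambda_1}R(\lambda)$. Writing $T=f_{\lambda_1}$ and passing to the limit,
\begin{equation}\label{edge}
\tfrac13\le v<r_1,\qquad(3v-1)T(v)\ge(1-v)T(-1),\qquad(1+v)T(1)\ge3(1-v)T(v).
\end{equation}
In particular $T\ge0$ on $[-1,1]$. Finally, put $t(r)=f(r,\varphi(r))\ge0$. This function agrees with $T$ on $[-1,v]$. Since $f$ is affine, $t$ is either concave or convex.

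\medskip\noindent\emph{Step 2: the case $r_1=1$.}
We first show that on a curved side $g\ge0$ throughout $(\lambda_0,\lambda_1)$. By (\ref{g1}), this means
\[
(3R-1)t(R)\ge(1-R)t(-1),\qquad v\le R\le1 .
\]
It is clear if $t(-1)=0$. Otherwise $v>1/3$ by (\ref{edge}). If $t$ is concave, then $t(R)-t(-1)(1-R)/(3R-1)$ is concave on $[v,1]$ and nonnegative at both ends. If $t$ is convex, then $t\ge T$. The inequality holds with $T$ in place of $t$, because $\int_{-1}^Rr(1+r)T\,dr$ is nonnegative at $R=v$ and nondecreasing afterwards. This proves the claim.

By (\ref{g2}) it follows that $f_\lambda(1)\ge0$. So $f$ is positive on each of these rays for $-1<r<1$. The part of the ray outside $\Omega$ has moment
\begin{equation}\label{j}
j(\lambda)=\int_R^1r(1+r)f_\lambda\,dr=\tfrac23f_\lambda(1)-g(\lambda),\qquad0<j(\lambda)\le\tfrac23f_\lambda(1).
\end{equation}
Choose $\lambda_*\in(\lambda_0,\lambda_1)$ such that
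\[
\int_{\lambda_0}^{\lambda_*}j\,d\lambda=\int_{\lambda_*}^{\lambda_1}g\,d\lambda=:G,
\]
and put $R_*=R(\lambda_*)>1/3$. We \emph{straighten} the side by deleting the rays with $\lambda>\lambda_*$ and extending those with $\lambda<\lambda_*$ to $r=1$. This preserves the moment and adds a segment $S$ to the base at $r=1$. We claim that
\begin{equation}\label{straight}
\int_{\rm added}s^2f<\int_{\rm deleted}s^2f+\frac25\int_Ss^2f\,ds .
\end{equation}

On a deleted ray put $\xi=(1+r)/(1+R)\in[0,1]$. The weight $\omega=(1+r)f_\lambda$ is a nonnegative combination of $\xi^2$ and $\xi(1-\xi)$. Under these two weights, $\xi$ has mean and variance $(\frac34,\frac3{80})$ and $(\frac12,\frac1{20})$, respectively. For an affine function $s$ of $\xi$ with value $s_0$ at zero, $Es^2\ge s_0^2\operatorname{Var}(\xi)/E\xi^2$. So under either weight, $Es^2\ge s_0^2/16$ and $Er\le(3R-1)/4$. Since $R\le R_*$, integration over $\lambda$ gives
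\begin{equation}\label{deleted}
\int_{\rm deleted}s^2f\ge\frac{s_0^2\,G}{4(3R_*-1)} .
\end{equation}

On the added part of a ray put $z=(1-r)/2$. It ranges over $[0,z_0]$, where $z_0=(1-R)/2\le1/3$. We have $s=zs_0+(1-z)s_\lambda$, where $s_\lambda=s_0+2\lambda$ is the ordinate at $r=1$. Define $\theta$ by $\int_R^1z^2\omega\,dr=\theta j$. Since $(1-z)^2=r+z^2$, also $\int_R^1(1-z)^2\omega\,dr=(1+\theta)j$.

The ratio $\omega/(1-r)$ is nondecreasing in $r$. Thus under the weight $\omega$, the variable $z$ is stochastically smaller than under the density proportional to $z$ on $[0,z_0]$. Therefore
\[
\theta=\frac{Ez^2}{1-2Ez}\le\frac{z_0^2/2}{1-4z_0/3}\le\frac9{10}z_0^2 .
\]
By the Minkowski and Cauchy--Schwarz inequalities,
\begin{align*}
\int_R^1s^2\omega\,dr&\le j\big(\sqrt\theta\,|s_0|+\sqrt{1+\theta}\,|s_\lambda|\big)^2\\
&\le\Big[4(3R-1)\theta+\frac56(1+\theta)\Big]\Big[\frac{js_0^2}{4(3R-1)}+\frac65js_\lambda^2\Big].
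\end{align*}
The first bracket equals $\frac56+\frac16\theta(53-144z_0)$. It is less than one, because
\[
z_0^2(53-144z_0)\le\frac{4\cdot53^3}{27\cdot144^2}<\frac{10}9 .
\]
Now use $R\ge R_*$, the bound (\ref{j}), and $ds_\lambda=2\,d\lambda$. Integration over $\lambda$ yields
\[
\int_{\rm added}s^2f<\frac{s_0^2\,G}{4(3R_*-1)}+\frac25\int_Ss^2f\,ds .
\]
With (\ref{deleted}), this proves (\ref{straight}).

Straighten each curved side. The result is a balanced trapezoid $\Omega^*$ on which $f\ge0$. Its bases consist of $\Omega_b$ and the union $S^*$ of the added segments. Take $c$ as in Lemma A.1 for $\Omega^*$. Then
\begin{align*}
\int_{\Omega^*}s^2f&=\int_{\Omega^*}(s-cr)^2f+c^2\int_{\Omega^*}r^2f\\
&\ge\int_{\Omega_b}(s-cr)^2f+\int_{S^*}\big[(s-c)^2+\tfrac23c^2\big]f\\
&\ge\int_{\Omega_b}(s-cr)^2f+\frac25\int_{S^*}s^2f .
\end{align*}
Together with (\ref{straight}) this gives (\ref{planar}), strictly if some side is curved. If neither side is curved, then $\Omega^*=\Omega$. Equality in (\ref{planar}) then forces $c=0$ and equality in Lemma A.1, so $s$ is flat.

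\medskip\noindent\emph{Step 3: the case $r_1<1$.}
Put $I(r)=\min_c\int(s-c)^2f\,ds$, the integral being over the section at $r$. The right side of (\ref{planar}) is $I(-1)$, and the left side is at least $\int I$. We prove that $\int I>I(-1)$.

First, $I$ is a concave function of the variable $\int_{-1}^rm^3$. By approximation from inside, it suffices to check this for polygons. Between vertices, let $\sigma,\tau$ be the half-length and the midpoint value of $f$, as in Lemma A.1, and let $\kappa=\partial f/\partial s$. Then $m=2\sigma\tau$ and $I=\frac23\sigma^3\tau-\frac29\kappa^2\sigma^5/\tau$. With $Y=\kappa\sigma/\tau\in[-1,1]$, differentiation gives
\[
4\tau^2\Big(\frac{I'}{m^3}\Big)'=-\Big(1-\frac{Y^2}3\Big)\Big(\frac{\sigma'}\sigma+\frac{\tau'}\tau\Big)^2-\frac{8Y^2}9\Big(\frac{\sigma'}\sigma-\frac{\tau'}\tau\Big)^2\le0 .
\]
At a vertex $(r,s)$, the derivative $I'$ drops by $(s-\bar s)^2f(r,s)$ times the absolute change of slope, where $\bar s$ is the mean of the section. This proves concavity.

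Since $I\ge0$, concavity gives $I(r)\ge I(-1)\int_r^{r_1}m^3\big/\int m^3$. Hence
\[
\int I\ge I(-1)\,\frac{\int(1+r)m^3}{\int m^3},
\]
and it remains to show that $\int rm^3>0$.

Extend $m$ by zero to $[-1,1]$, and put $\Phi(\rho)=\int_{-\rho}^\rho rm$. We claim that $\Phi\ge0$ on $[0,1]$. For $\rho\ge r_1$ this is clear from $\Phi(1)=0$.

For a curved side, let $e(r)$ be the integral of $f$ over the vertical gap between the side and the extension of its first edge. It vanishes for $r\le v$. On $[-1,r_1]$, the function $m$ is a quadratic polynomial minus the functions $e$ of the curved sides. So for $0<\rho\le r_1$,
\[
\rho^{-3}\Phi(\rho)=\tfrac23m'(0)-\sum\rho^{-3}\int_0^\rho re(r)\,dr .
\]
Since $\Phi(r_1)\ge0$, the claim follows if this expression is nonincreasing. Thus it suffices to prove
\begin{equation}\label{gap}
3\int_v^\rho re(r)\,dr\le\rho^2e(\rho),\qquad v<\rho\le r_1 .
\end{equation}

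Let $l$ be the length of the gap at $\rho$, and let $u=(T(\rho)+t(\rho))/2\ge T(\rho)/2$. Then $e(\rho)=lu$. The gap over $[v,\rho]$ lies in the triangle spanned by $(v,\varphi(v))$ and the gap at $\rho$, and $f\ge0$ on this triangle. Hence
\[
e(v+(\rho-v)\xi)\le l\xi\,[(1-\xi)T(v)+\xi u],\qquad0\le\xi\le1,
\]
and so
\[
3\int_v^\rho re(r)\,dr\le\tfrac14l(\rho-v)\big[(\rho+v)T(v)+(3\rho+v)u\big].
\]
Because $4\rho^2-(\rho-v)(3\rho+v)=(\rho+v)^2$, inequality (\ref{gap}) follows from
\[
\frac{\rho+v}{\rho-v}\,T(\rho)\ge2T(v).
\]
If $T$ is nondecreasing, this holds because $\rho\le1\le3v$. If $T$ is decreasing, the left side is at least its value at $\rho=1$, which is at least $3T(v)$ by (\ref{edge}). The claim is proved.

In particular $m'(0)\ge0$. As $m$ is log-concave, $m(-r)$ is then nonincreasing for $r\in[0,1]$. Convexity of the cube function gives
\[
\int rm^3=\int_0^1r\big[m(r)^3-m(-r)^3\big]dr>3\int_0^1m(-r)^2\,\Phi'(r)\,dr\ge0 .
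\]
The strict inequality comes from $r_1<r<1$, where $m(r)=0<m(-r)$. The last one follows by integration by parts, since $\Phi\ge0$ and $\Phi(0)=\Phi(1)=0$. So (\ref{planar}) holds strictly in this case.\pend

\head{Completion of the proof of Theorem 3.1.}
We reduce to Lemma A.2 by bisection and an extreme point argument. This is the localization method of Lov\'asz and Simonovits (1993), in the form with several constraints due to Fradelizi and Gu\'edon (2006). We give the argument in full because (\ref{slab}) contains boundary terms.

Suppose that the theorem fails for $K_0$ and $\ell_0$. Then $\ell_0\not\equiv0$, and we may assume $|\ell_0|\le1$ on $K_0$. Fix the $c$ that attains the minimum in (\ref{slab}) for this pair.

Let $\mathcal C$ be the class of triples $(K,C,\ell)$ of the following kind. The set $K\subset\{|r|\le1\}$ is a convex body. The set $C$ is the union of a compact convex subset of $K_+$ and one of $K_-$, possibly empty. The function $\ell$ is affine, with $|\ell|\le1$ on $K$. Finally,
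\begin{equation}\label{constraints}
\int_Kr=0,\qquad\int_Cr(\ell-cr)=0 .
\end{equation}
Write $E_K$ for the average over $K$, and put
\[
\Delta=E_K\ell^2-|K|^{-1}\int_C(\ell-cr)^2 .
\]
The second constraint says that $c$ is a least squares coefficient on $C$. Therefore
\begin{equation}\label{lower}
|K|\,\Delta\ge\int_K\ell^2-\min_{c'}\int_{K_+\cup K_-}(\ell-c'r)^2 .
\end{equation}
The body $K_0$, its full bases and $\ell_0$ form a triple with $\Delta\le0$.

\medskip\noindent\emph{Compactness.}
If $\Delta\le0$ and $\ell\not\equiv0$, then $K$ meets one of the planes $r=\pm1$. Triples in which $K$ does so form a sequentially compact family, up to affine maps that preserve $r$. To see this, recall that a convex body in $\R^3$ with centroid zero and identity covariance lies between two centered balls of absolute radii. So $E_Kr^2$ is bounded below, and an affine map preserving $r$ places $K$ between two fixed balls. The coefficients of $\ell$ are then bounded, and Blaschke's theorem applies to $K$ and to both parts of $C$.

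Such maps preserve (\ref{constraints}), $\Delta$, and all averages $E_Ku(r,\ell)$ with $u$ continuous. All of these pass to the limit.

\medskip\noindent\emph{An extremal triple.}
If $\Delta$ takes a negative value on $\mathcal C$, let $\mathcal S$ be the set of its minimizers.

Otherwise $K_0$ is a case of equality whose section areas are not constant. Choose a continuous $\chi$ with $\int_{-1}^1\chi=0$ and $E_{K_0}\chi(r)>0$. For large $M$, the functional
\[
\Gamma=E_K\big[\chi(r)\min(1,M|\ell|)\big]
\]
is positive at $(K_0,\ell_0)$. It vanishes whenever $\ell\equiv0$ or $\ell$ is flat with respect to volume on $K$. In this case let $\mathcal S$ be the set of maximizers of $\Gamma$ on $\{\Delta=0\}$.

In both cases $\mathcal S$ is nonempty and compact, and $\ell\not\equiv0$ on $\mathcal S$. Every member of $\mathcal S$ has
\begin{equation}\label{bad}
\Delta<0,\qquad\text{or}\qquad\Delta=0\ \text{ with $\ell$ not flat}.
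\end{equation}
Let $(u_i)$ be dense in the unit ball of the continuous functions on $[-1,1]^2$. Choose $(K,C,\ell)\in\mathcal S$ that maximizes $\sum_i2^{-i}(E_Ku_i(r,\ell))^2$.

Suppose that $\ell=A+Br$. Apply (\ref{oned}) to the section areas of $K$, which are log-concave. With (\ref{lower}) it gives $\Delta\ge B^2E_Kr^2$, and $\Delta=0$ only if $B=0$ and the section areas are constant. This contradicts (\ref{bad}).

We may therefore choose coordinates $(r,s,z)$ with $s=\ell$. Let $\Omega$ be the projection of $K$ to the $(r,s)$ plane, and let $f(r,s)$ be the length of the chord above $(r,s)$, a concave function. Slide the chords of $K$, and those of $C$, so that they start at $z=0$. This preserves convexity and every quantity above. So assume
\[
K=\{(r,s,z):(r,s)\in\Omega,\ 0\le z\le f(r,s)\}.
\]

\medskip\noindent\emph{Bisection.}
The half-spaces $H$ whose boundary passes through a fixed interior point of $K$ are parametrized by the two-dimensional sphere. By (\ref{constraints}), the continuous map
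\[
H\mapsto\Big(\int_{K\cap H}r,\ \int_{C\cap H}r(\ell-cr)\Big)
\]
is odd. It has a zero by the Borsuk--Ulam theorem. The corresponding plane cuts our triple into two members of $\mathcal C$.

The values of $\Delta$, $\Gamma$ and $E_Ku_i$ are volume-weighted averages of their values on the two pieces. Hence both pieces lie in $\mathcal S$. By strict convexity of the maximized sum, both pieces give $(r,s)$ the same distribution as $K$ does.

The cutting plane is therefore not parallel to the $z$ axis. Write it as $z=L(r,s)$. For the upper piece we obtain $(f-L_+)_+=\vartheta f$ with some $\vartheta\in(0,1)$. In the interior of $\Omega$, where $f>0$, this gives $L=(1-\vartheta)f$. So $f$ is affine. Lemma A.2 and (\ref{lower}) now contradict (\ref{bad}).\pend

\head{Proof of Theorem 3.2}

If $p=3$, then $F$ is uniform on a convex body $K\subset\R^3$. If $p=2$, the density of $F$ is concave on its support, and $F$ is a marginal of the uniform distribution on the body $K$ under its graph. Its objective is that of $K$, with the slope of the extra covariate set to zero. The arguments below apply equally to this restriction.

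Let $\beta$ be regular. In the coordinates $(r/\delta,x)$, the right side of (\ref{hess}) is $\delta/|K|$ times the difference of the two sides of (\ref{slab}) for the retained part of $K$. Taking $\ell=1$ and using (\ref{oned}) gives $\partial_a^2O\ge0$. If $\partial_aO=0$, Theorem 3.1 applies. It shows that $\nabla^2O$ is positive definite unless the residual density is constant on $(-\delta,\delta)$.

(i) Suppose first that $K$ is strictly convex. Then every $\beta$ is regular, and no residual density is constant on an interval of its support. So $O(\cdot,b)$ is convex and has a unique minimizer, which is $C^1$ in $b$ by the implicit function theorem. The Hessian of $V$ is a Schur complement of a positive definite matrix. Hence $V$ is convex.

A general $K$ is a Hausdorff limit of strictly convex bodies. By (\ref{var}), the objectives converge locally uniformly. Optimal intercepts lie in the bounded range of $y-x^\top b$, so the functions $V$ converge as well. Convexity of $V$ and of $O(\cdot,b)$ passes to the limit.

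(ii) Let $\nabla O(a,b)=0$. Convexity in the intercept gives $V(b)=O(a,b)$. Since $V\le O(a,\cdot)$, all directional derivatives of $V$ at $b$ are nonpositive. For a convex function this forces them all to vanish. So $b$ minimizes $V$.

(iii) Fits exist, because $O$ is continuous and tends to infinity with $\|\beta\|$. Suppose that there are two. Then either some optimal slope has an interval of optimal intercepts, or the optimal slopes contain a segment.

For a fixed slope, at most two intercepts are not regular, since the retained interval of $y-x^\top b$ must then end at an endpoint of its support. Also, only countably many slopes are parallel to facets of $K$. In either case there are uncountably many regular fits, so one of them is not isolated. Its Hessian cannot be positive definite, and its residual density is therefore constant on $(-\delta,\delta)$.\pend

\head{Proof of Theorem 3.3}

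Put $k=d-2>1$, and let $\varepsilon>0$ be small. Let $y$ have density proportional to
\[
m(y)=(1+\varepsilon y)(1-\varepsilon y/k)^k=1-\gamma\varepsilon^2y^2+\mathcal O(\varepsilon^3),\qquad\gamma=\tfrac12(1+1/k),
\]
on $[-1,1]$. Let $\xi$ be uniform on $[-1,1]^{p-1}$ and independent of $y$. Set
\[
x_1=(1+\varepsilon y)\xi_1,\qquad x_i=(1-\varepsilon y/k)\xi_i\quad(2\le i\le p-1).
\]
The joint density is proportional to $(1-\varepsilon y/k)^{d-p}$ on a polytope. So $F\in\cP(p,d)$, and $F$ has the required symmetry. The residual is
\[
r=(1-\varepsilon B)y-A,\qquad A=a+b^\top\xi,\qquad B=b_1\xi_1-\frac1k\sum_{i\ge2}b_i\xi_i .
\]

When $\varepsilon=0$, taking $t=\alpha$ in (\ref{var}) shows that $O\ge\alpha^3/3$, with equality exactly on $D=\{\|\beta\|_1\le1-\alpha\}$. For small $\varepsilon$, the densities and their supports are uniformly bounded. So $O(\beta)\to\infty$ as $\|\beta\|\to\infty$, uniformly in $\varepsilon$. By locally uniform convergence of the objectives, all fits approach $D$ as $\varepsilon\to0$.

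Use the same formula for $m$ on $[-2,2]$, and define
\[
\Psi(\beta,t)=\alpha t^2-\Big(\int_{-1}^1m\Big)^{-1}E_\xi\int_{-2}^2\big(t^2-((1-\varepsilon B)y-A)^2\big)_+\,m(y)\,dy .
\]
By (\ref{var}), $O(\beta)\ge\Psi(\beta,t)$. Equality holds at $t=\delta$ if the integrand vanishes for $|y|>1$ and all $\xi$.

For $\beta$ near $D$ and $t$ near $\alpha$, the integrand vanishes outside a subinterval of $(-2,2)$. Substitute $r$ for $y$ and use $EB=0$. This gives, uniformly,
\[
\Psi(\beta,t)=\alpha t^2-\frac{2t^3}3+\frac{2t^3}3\,\varepsilon^2\Big[Q(\beta)+\gamma\Big(\frac{t^2}5-\frac13\Big)\Big]+\mathcal O(\varepsilon^3),
\]
where
\[
Q(\beta)=\gamma EA^2-EB^2=\gamma a^2+\frac{\gamma-1}3\,b_1^2+\frac{\gamma-k^{-2}}3\sum_{i\ge2}b_i^2 .
\]
Because $k>1$, we have $k^{-2}<\gamma<1$. Put $O_\varepsilon=\frac13\alpha^3+\frac23\alpha^3\varepsilon^2\gamma(\alpha^2/5-1/3)$. Every $\beta$ near $D$ with $b_1=0$ has $Q(\beta)\ge0$, and so
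\[
O(\beta)\ge\Psi(\beta,\alpha)\ge O_\varepsilon-\mathcal O(\varepsilon^3).
\]

Now let $\beta^*$ have $b_1=(1-\alpha)/2$ and all other coordinates zero. It is interior to $D$ and its $\delta$ tends to $\alpha$, so $O(\beta^*)=\Psi(\beta^*,\delta)$ for small $\varepsilon$. Since $\alpha t^2-2t^3/3\le\alpha^3/3$ for $t\ge0$,
\[
O(\beta^*)\le O_\varepsilon+\tfrac23\alpha^3\varepsilon^2Q(\beta^*)+o(\varepsilon^2),\qquad Q(\beta^*)<0 .
\]
Hence for small $\varepsilon$ no fit has $b_1=0$. The set of fits is invariant under $b_1\mapsto-b_1$, which gives the remaining assertions.\pend

\head{Proof of Theorem 4.1}

In both parts $F$ has a density and bounded support. The second formula in (\ref{var}) holds for $O^n$, with $h/n$ in place of $\alpha$ and the empirical distribution in place of $F$. The uniform law of large numbers therefore gives $O^n\to O$ locally uniformly, almost surely.

Let $\beta_n$ be any local minimizer of $O^n$, and let $H$ index $h$ of its smallest squared residuals. The quadratic $n^{-1}\sum_{i\in H}r_i(\beta)^2$ lies above $O^n$ and agrees with it at $\beta_n$. So $\beta_n$ is a least squares fit to $H$, and
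\begin{equation}\label{upper}
O^n(\beta)\le O^n(\beta_n)+(\beta-\beta_n)^\top M_H(\beta-\beta_n),\qquad M_H=\frac1n\sum_{i\in H}w_iw_i^\top .
\end{equation}

The matrices $M_H$ are uniformly bounded. Choose $\zeta>0$ with $P(|w^\top u|\le\zeta)<\alpha/2$ for all unit vectors $u$. By the Glivenko--Cantelli theorem for slabs, almost surely for large $n$, every $M_H$ has all eigenvalues at least $\alpha\zeta^2/3$. Hence all local minimizers eventually lie in a fixed bounded set.

If $\beta_\infty$ is a limit point of local minimizers, then (\ref{upper}) gives $O(\beta)\le O(\beta_\infty)+\mathrm{const}\cdot\|\beta-\beta_\infty\|^2$ for all $\beta$. In the setting of (i), $O$ is differentiable, so $\nabla O(\beta_\infty)=0$. Theorem 3.2(ii) completes the proof of (i).

For (ii), limit points of global minimizers of $O^n$ minimize $O$. The set of fits is compact and avoids $\{b_1=0\}$, so $\liminf_n|\widehat b_1^{\,n}|>0$. By the symmetry of $F$, the distribution of $\widehat b_1^{\,n}$ is symmetric about zero. The last assertion follows.\pend

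\begin{thebibliography}{99}
\bibitem{Bob} Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields} 147, 303--332.
\bibitem{Bor} Borell, C. (1975). Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 111--136.
\bibitem{Bre} Brehm, U. (1999). Convex bodies with non-convex cross-section bodies. \emph{Mathematika} 46, 127--129.
\bibitem{But} Butler, R. W. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs-type outlier rule. \emph{Ann. Statist.} 10, 197--204.
\bibitem{Ciz} \v{C}\'{\i}\v{z}ek, P. (2004). Asymptotics of least trimmed squares regression. CentER Discussion Paper 2004-72, Tilburg University.
\bibitem{FG} Fradelizi, M. and Gu\'edon, O. (2006). A generalized localization theorem and geometric inequalities for convex bodies. \emph{Adv. Math.} 204, 509--529.
\bibitem{LS} Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.
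\bibitem{Mey} Meyer, M. (1999). Maximal hyperplane sections of convex bodies. \emph{Mathematika} 46, 131--136.
\bibitem{MR} Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. \emph{Geom. Dedicata} 37, 327--337.
\bibitem{Rou} Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\bibitem{RVD} Rousseeuw, P. J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. \emph{Data Min. Knowl. Discov.} 12, 29--45.
\bibitem{Sch} Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press.
\bibitem{TT} Tatsuoka, K. S. and Tyler, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. \emph{Ann. Statist.} 28, 1219--1243.
\bibitem{Vis} V\'{\i}\v{s}ek, J. \'A. (2006). The least trimmed squares. Part I: Consistency; Part III: Asymptotic normality. \emph{Kybernetika} 42, 1--36 and 203--224.
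\bibitem{Zuo} Zuo, Y. (2022). Large sample behavior of the least trimmed squares estimator. arXiv:2210.06460.
\end{thebibliography}
\end{document}
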